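# A Short Proof of Second-Order Convergence for Elliptic Dirichlet Control Problems with Finitely Many Controls and $H^2$ States

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We give a short proof of Vexler's $\mathcal O(h^2)$ finite element error estimate for linear-quadratic elliptic problems with finitely many Dirichlet controls. The proof compares values of the continuous and discrete cost functionals, and needs neither an adjoint state nor a formula for the gradient. Like the original proof, it uses $H^2$-regularity of the states. We show that this regularity follows from the original hypotheses, except for incompatible data at a right-angled Dirichlet–Neumann corner. In that case the original statement is false in general, and we prove it with an additional logarithmic factor.*

**Keywords** Dirichlet boundary control; Error estimates; Finite elements; Quadratic functionals.

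**AMS Subject Classification** 65N30; 65N15; 49M25.

## 1. INTRODUCTION

This paper concerns the finite element error for an elliptic optimal control problem whose Dirichlet data depend on finitely many parameters. Vexler [12, Theorem 3.4] obtained second-order convergence of the discrete controls for this problem, and we know of no other published proof of his result. For controls in $L^2(\partial\Omega)$ the rates are lower, see [1, 4, 10]. All these analyses go through the adjoint state and its normal derivative.

We adopt the setting of [12]. Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon, $\Gamma_D$ a nonempty union of its edges, and $\Gamma_N=\partial\Omega\setminus\Gamma_D$. The inner product and norm of $L^2(\Omega)$ are written $(\cdot,\cdot)$ and $\|\cdot\|$. A subscript indicates another domain of integration or the control space $Q=\mathbb R^n$. We put

$$V^0=\{v\in H^1(\Omega)\mid v=0\text{ on }\Gamma_D\},\qquad Q_{ad}=\{p\in Q\mid q_-\le p\le q_+\},$$

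where $q_-<q_+$ componentwise. Given $f,\bar u\in L^2(\Omega)$, $\alpha>0$, and a linear map $B:Q\to H^1(\Omega)$, the problem is

$$\text{Minimize } J(q,u)=\frac12\|u-\bar u\|^2+\frac\alpha2\|q\|_Q^2,\qquad q\in Q_{ad},\tag{1.1}$$

subject to

$$u\in Bq+V^0:\quad(\nabla u,\nabla\phi)=(f,\phi)\quad\forall\phi\in V^0.\tag{1.2}$$

Let $V_h$ be the conforming linear or bilinear finite element spaces on a shape regular, quasi-uniform family of meshes of $\Omega$ that resolve $\Gamma_D$. Let $h$ be the largest cell diameter and $V_h^0=V_h\cap V^0$. The discrete problem is to minimize $J(q_h,u_h)$ over $q_h\in Q_{ad}$ subject to

$$u_h\in B_hq_h+V_h^0:\quad(\nabla u_h,\nabla\phi_h)=(f,\phi_h)\quad\forall\phi_h\in V_h^0.\tag{1.3}$$

Here $B_h=i_hB$, and $i_h$ is a linear interpolation operator into $V_h$ with

$$h\|\nabla(v-i_hv)\|+\|v-i_hv\|_{\Gamma_D}\le ch^2\|v\|_{H^{5/2}(\Omega)}\quad\forall v\in H^{5/2}(\Omega).\tag{1.4}$$

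Both bounds in (1.4) are also used in [12], in the proofs of Proposition 3.6 and Theorem 3.4. They hold for nodal interpolation, since $v$ has an $H^2$ trace on each edge. They also hold for the $H^1$-stable operator of Scott and Zhang [11] when the nodes of $\Gamma_D$ are assigned faces in $\Gamma_D$, since it then acts on traces as an $L^2(\Gamma_D)$-stable projection.

Our aim is a simple proof of the estimate of [12],

$$\|q-q_h\|_Q\le\frac c{\hat\gamma}\,h^2\,(\|f\|+\|\bar u\|+1),\tag{1.5}$$

under the regularity conditions of Section 2. Here $\hat\gamma\ge\alpha$ is the convexity constant of the discrete reduced cost.

The established method, which goes back to Falk [6], tests the continuous and discrete optimality conditions against each other. This bounds the control error by the error in the gradient of the reduced cost. One then represents both gradients by adjoint states, as in [12], or by adjoints of the solution operators, as in Hinze [8], and compares the representations term by term.

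We keep the first step and drop the second. The difference of the two reduced costs is a polynomial of degree at most two, so its derivative *equals* a central difference quotient with an arbitrarily large step. It is therefore enough to bound the values of this difference, which takes one $L^2$ estimate for the state. Bounding the derivative of a polynomial by its values is a classical device, familiar from the inequalities of Markov and Bernstein. Our contribution is to use it in place of the adjoint analysis.

**Remark 1.1.** In [12], $H^2$-regularity of the states is treated as a consequence of Assumptions 2.1 and 2.2 below. This is correct unless a Dirichlet edge meets a Neumann edge at a right angle and the tangential derivative of some $Bp$ along the Dirichlet edge is nonzero at that corner. Outside this case we prove (1.5) under the hypotheses of [12]. In this case (1.5) is false in general (Example 4.3), so the exception cannot be removed.

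Section 2 collects the assumptions, and Section 3 contains the whole proof of (1.5) for $H^2$ states. Section 4 examines the regularity that [12] takes for granted and justifies Remark 1.1. We close with some consequences.

## 2. OPTIMIZATION PROBLEM

The following two assumptions are those of [12]. They are in force throughout, as is (1.4).

**Assumption 2.1.** For each $g\in L^2(\Omega)$, the function $\psi\in V^0$ with $(\nabla\psi,\nabla\phi)=(g,\phi)$ for all $\phi\in V^0$ belongs to $H^2(\Omega)$, and $\|\psi\|_{H^2(\Omega)}\le c\|g\|$.

**Assumption 2.2.** $Bp\in H^{5/2}(\Omega)$ for all $p\in Q_{ad}$.

As $Q_{ad}$ spans the finite dimensional space $Q$, we have $\|Bp\|_{H^{5/2}(\Omega)}\le c\|p\|_Q$ for all $p\in Q$. Constants $c$ may depend on $\Omega$, $\Gamma_D$, $B$, $Q_{ad}$, the mesh regularity, and the constant in (1.4). They never depend on $h$, $\alpha$, $\hat\gamma$, $f$, or $\bar u$.

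For any $p\in Q$, admissible or not, let $S(p)$ be the solution of (1.2) with control $p$. The regularity of the states mentioned above is the property

$$S(p)\in H^2(\Omega)\quad\forall p\in Q.\tag{R}$$

The state is the sum of a part linear in $f$, covered by Assumption 2.1, and a part linear in $p\in\mathbb R^n$. Hence (R) does not depend on $f$, and it implies

$$\|S(p)\|_{H^2(\Omega)}\le c(\|f\|+\|p\|_Q).\tag{2.1}$$

**Remark 2.3.** If $\Gamma_D=\partial\Omega$, then (R) follows by applying Assumption 2.1 to $S(p)-Bp$, with $g=f+\Delta Bp$. For mixed boundary conditions see Proposition 4.1.

Since $S$ is affine, the reduced cost $j(p)=J(p,S(p))$ is a strictly convex quadratic polynomial on $Q$. It has a unique minimizer $q$ in the compact convex set $Q_{ad}$, and

$$j'(q)(p-q)\ge0\quad\forall p\in Q_{ad}.\tag{2.2}$$

## 3. *A PRIORI* ERROR ANALYSIS

Let $S_h(p)$ be the solution of (1.3) with control $p\in Q$. Then $j_h(p)=J(p,S_h(p))$ is also a quadratic polynomial, and its constant Hessian satisfies

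$$j_h''(p,p)\ge\hat\gamma\|p\|_Q^2\quad\forall p\in Q\tag{3.1}$$

with some $\hat\gamma\ge\alpha$. The unique minimizer $q_h$ of $j_h$ in $Q_{ad}$ satisfies

$$j_h'(q_h)(p-q_h)\ge0\quad\forall p\in Q_{ad}.\tag{3.2}$$

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2, the interpolation estimate (1.4), and (R) hold. Then, for every $\hat\gamma$ as in (3.1),*

$$\|q-q_h\|_Q\le\frac c{\hat\gamma}\,h^2\,(\|f\|+\|\bar u\|+1),$$

*with $c$ independent of $h$, $\hat\gamma$, $\alpha$, $f$, and $\bar u$.*

We need two propositions. The first bounds the control error by the error in the cost.

**Proposition 3.2.** *For every $M>0$,*

$$\|q-q_h\|_Q\le\frac1{\hat\gamma M}\,\max_{\|p-q\|_Q=M}|j_h(p)-j(p)|.$$

*Proof.* Let $\delta=j_h-j$ and $d=q-q_h$, and assume $d\ne0$. Conditions (2.2) and (3.2) give $j'(q)(d)\le0\le j_h'(q_h)(d)$. Central differences are exact for quadratic polynomials, so for every $t>0$

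$$\hat\gamma\|d\|_Q^2\le j_h'(q)(d)-j_h'(q_h)(d)\le\delta'(q)(d)=\frac{\delta(q+td)-\delta(q-td)}{2t}.$$

Take $t=M/\|d\|_Q$ and divide by $\hat\gamma\|d\|_Q$. □

The second is the classical Aubin–Nitsche estimate with interpolated boundary data, compare [2] and [12, Proposition 3.6(i)]. We prove it in full. The proof uses the nodal interpolant $I_h$, which maps $V^0\cap H^2(\Omega)$ into $V_h^0$ and satisfies $\|\nabla(v-I_hv)\|\le ch\|v\|_{H^2(\Omega)}$, see [3, 5].

**Proposition 3.3.** *If (R) holds, then*

$$\|S(p)-S_h(p)\|\le ch^2(\|f\|+\|p\|_Q)\quad\forall p\in Q.$$

*Proof.* The error $e=S(p)-S_h(p)$ equals $Bp-B_hp$ on $\Gamma_D$, and $(\nabla e,\nabla\phi_h)=0$ for all $\phi_h\in V_h^0$. Let $v=S(p)-Bp\in V^0\cap H^2(\Omega)$. The functions $e$ and $(Bp-B_hp)+(v-I_hv)$ differ by an element of $V_h^0$. Orthogonality, (1.4), and (2.1) therefore give

$$\|\nabla e\|\le\|\nabla(Bp-B_hp)\|+\|\nabla(v-I_hv)\|\le ch(\|f\|+\|p\|_Q).\tag{3.3}$$

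Take $\psi$ from Assumption 2.1 with $g=e$, so that $-\Delta\psi=e$ and the normal derivative $\partial_\nu\psi$ vanishes on $\Gamma_N$. By Green's formula and orthogonality,

$$\|e\|^2=(\nabla e,\nabla(\psi-I_h\psi))-(Bp-B_hp,\partial_\nu\psi)_{\Gamma_D}.$$

By (3.3), (1.4), and the trace inequality $\|\partial_\nu\psi\|_{\Gamma_D}\le c\|\psi\|_{H^2(\Omega)}$, both terms are bounded by $ch^2(\|f\|+\|p\|_Q)\|\psi\|_{H^2(\Omega)}$. Since $\|\psi\|_{H^2(\Omega)}\le c\|e\|$, the claim follows. □

*Proof of Theorem 3.1.* Let $M=\|f\|+\|\bar u\|+1$ and $\|p-q\|_Q=M$. As $Q_{ad}$ is bounded, $\|p\|_Q\le cM$. Thus $\|S(p)-\bar u\|\le cM$, and $e=S(p)-S_h(p)$ satisfies $\|e\|\le ch^2M$ by Proposition 3.3. Using $h\le\operatorname{diam}\Omega$, we get

$$|j_h(p)-j(p)|=\Big|\tfrac12\|e\|^2-(e,S(p)-\bar u)\Big|\le ch^2M^2.$$

Proposition 3.2 now gives $\|q-q_h\|_Q\le ch^2M/\hat\gamma$. □

**Remark 3.4.** The proof in [12] also needs the state estimate and the comparison of (2.2) with (3.2). The central difference and the last display replace its remaining steps:

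- the continuous and discrete gradient representations (Propositions 2.5 and 3.2 there);
- the error estimates for the adjoint state, with two auxiliary discrete adjoints (Proposition 3.6(ii) there);
- the splitting of the gradient error and the further duality argument for its last term ((3.11) and (3.12) there).

## 4. REGULARITY OF THE STATE AND A COUNTEREXAMPLE

We now determine when (R) holds. Let $\mathcal P$ be the set of vertices at which a Dirichlet edge and a Neumann edge are perpendicular. At a vertex between edges of different type, $\tau$ denotes a unit tangent of the Dirichlet edge. The following criterion is an instance of the corner compatibility conditions in Grisvard [7, Chapter 1]. We give a direct proof.

**Proposition 4.1.** *Let $g\in H^{5/2}(\Omega)$ and $f\in L^2(\Omega)$, and let $w\in g+V^0$ satisfy $(\nabla w,\nabla\phi)=(f,\phi)$ for all $\phi\in V^0$. Under Assumption 2.1, $w\in H^2(\Omega)$ if and only if*

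$$\partial_\tau g(P)=0\quad\forall P\in\mathcal P.\tag{4.1}$$

*Thus (R) holds exactly when every $Bp$ satisfies (4.1), and in particular when $\mathcal P$ is empty.*

*Proof.* By the embedding and trace theorems, $\nabla g$ is continuous on $\overline\Omega$ and of class $H^1$ on each edge.

Let $w\in H^2(\Omega)$ and $P\in\mathcal P$. The trace of $\partial_\tau w\in H^1(\Omega)$ is zero on the Neumann edge at $P$ and equals $\partial_\tau g$ on the Dirichlet edge. A function in $H^{1/2}(\partial\Omega)$ cannot have a jump, so (4.1) holds.

Conversely, assume (4.1). It suffices to find $G\in H^2(\Omega)$ with $G=g$ on $\Gamma_D$ and $\partial_\nu G=0$ on $\Gamma_N$. Assumption 2.1 then applies to $w-G$, with right-hand side $f+\Delta G$.

At each endpoint $P$ of a Neumann edge, choose a vector $b$ with $b\cdot\nu=\nabla g(P)\cdot\nu$ for the Neumann edges at $P$, and with $b\cdot\tau=0$ if a Dirichlet edge ends at $P$. If both edges are Neumann edges, or if $P\in\mathcal P$, we can take $b=\nabla g(P)$. Otherwise $\nu$ and $\tau$ are linearly independent, so $b$ exists. Subtract from $g$ the function $X\mapsto b\cdot(X-P)$, smoothly cut off away from $P$. This does not change $g$ on $\Gamma_D$, and afterwards $\partial_\nu g\in H_0^1(\Gamma)$ on every Neumann edge $\Gamma$.

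Write such an edge as $\Gamma=(0,L)\times\{0\}$, with $\Omega$ locally above it, and extend $\mu=\partial_yg(\cdot,0)$ by zero to a function in $H^1(\mathbb R)$. Choose $\varepsilon>0$ so that $\Lambda=\{0<y<2\varepsilon x(L-x)\}\subset\Omega$. Let $\eta$ be smooth, equal to $1$ near $0$ and to $0$ on $[\varepsilon,\infty)$. Following d'Alembert's formula, set

$$\rho_\Gamma(x,y)=\frac12\,\eta\Big(\frac y{x(L-x)}\Big)\int_{x-y}^{x+y}\mu(s)\,ds\quad\text{in }\Lambda,$$

and $\rho_\Gamma=0$ elsewhere. Let $r$ be the distance to the nearer endpoint of $\Gamma$. Since $\mu$ is $\frac12$-Hölder continuous and vanishes at the endpoints, the integral is $\mathcal O(r^{3/2})$ and its gradient is $\mathcal O(r^{1/2})$. Its second derivatives, $\mu'(x+y)\pm\mu'(x-y)$, are square integrable. The $k$th derivatives of the cutoff factor are $\mathcal O(r^{-k})$ in $\Lambda$. Hence $\rho_\Gamma\in H^2(\Omega)$.

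By construction, $\rho_\Gamma$ vanishes on $\partial\Omega$, and its normal derivative is $\partial_\nu g$ on $\Gamma$ and zero on the other edges. So $G=g-\sum_\Gamma\rho_\Gamma$ has the required properties. □

Next we show that (R) is needed for the result itself. The last step of the proof is a standard saturation argument, compare [9].

**Proposition 4.2.** *Let $f=0$ and $q_-<0<q_+$, and consider a sequence of triangular meshes as in Section 1 with $h\to0$. If $\|q-q_h\|_Q=\mathcal O(h^2)$ for each fixed $\bar u\in L^2(\Omega)$, then (R) holds.*

*Proof.* The maps $S,S_h:Q\to L^2(\Omega)$ are now linear. Comparison with the zero control shows that $\alpha\|q\|_Q^2$ and $\alpha\|q_h\|_Q^2$ are at most $\|\bar u\|^2$. For $\bar u$ in a small ball about zero, the constraints are therefore inactive for all $h$, and

$$q=A^{-1}S^*\bar u,\qquad q_h=A_h^{-1}S_h^*\bar u,$$

where $A=S^*S+\alpha I$ and $A_h=S_h^*S_h+\alpha I$. Fix $p\in Q$, and put $w=Sp$ and $w_h=S_hA_h^{-1}Ap\in V_h$. Then

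$$(\bar u,w-w_h)=(q-q_h,Ap)_Q=\mathcal O(h^2)$$

for each $\bar u$ in this ball. The uniform boundedness principle yields $\|w-w_h\|\le Ch^2$ with $C$ independent of $h$.

The function $w$ is harmonic, hence smooth in $\Omega$. Let $D\Subset\Omega$ and let $h$ be small. On a cell $K$ meeting $D$, let $T$ be the quadratic Taylor polynomial of $w$ at a point of $K$. As $\nabla^2w_h=0$ on $K$, Taylor's theorem and the inverse inequality for $T-w_h$ give

$$\|\nabla^2w\|_K\le\|\nabla^2(w-T)\|_K+ch^{-2}\|T-w_h\|_K\le C_Dh|K|^{1/2}+ch^{-2}\|w-w_h\|_K,$$

with $C_D$ independent of $h$ and $K$. Squaring, summing over these cells, and letting $h\to0$, we obtain $\|\nabla^2w\|_D\le cC$. This bound does not depend on $D$, so $w\in H^2(\Omega)$. □

**Example 4.3.** Take triangular meshes and

$$\Omega=(0,1)^2,\quad\Gamma_D=\{0\}\times[0,1],\quad Q_{ad}=[-1,1],\quad(Bp)(x,y)=py,\quad f=0.$$

Assumption 2.1 follows by expansion in the eigenfunctions $\sin((k+\frac12)\pi x)\cos(l\pi y)$, and Assumption 2.2 is clear. But (4.1) fails at the origin for $p\neq0$. By Propositions 4.1 and 4.2, there is a $\bar u\in L^2(\Omega)$ for which $h^{-2}|q-q_h|$ is unbounded. Since $\hat\gamma\ge\alpha$, the estimate (1.5) fails. The choice of $i_h$ plays no role here, because $B_h=B$ for every operator that reproduces linear functions.

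The loss in such cases is at most logarithmic.

**Proposition 4.4.** *Under Assumptions 2.1 and 2.2 and (1.4), without (R), the estimate (1.5) holds with $h^2$ replaced by $h^2\ell_h$, where $\ell_h=(1+|\log h|)^{1/2}$.*

*Proof.* At $P\in\mathcal P$, use Cartesian and polar coordinates centered at $P$, with the Neumann edge on $\theta=0$ and the Dirichlet edge on $\theta=\omega$, where $\omega$ is the interior angle. The Dirichlet edge then lies on $x=0$. With a smooth cutoff $\chi(r)$ of small support, equal to $1$ near $P$, define

$$s_P=\omega^{-1}\chi(r)\,(y\theta-x\log r).$$

The last factor is harmonic and has $y$-derivative $\theta$. Hence $\Delta s_P\in L^2(\Omega)$, $\partial_\nu s_P=0$ on $\Gamma_N$, and $s_P=\chi y$ on $\Gamma_D$. By Proposition 4.1,

$$S(p)-\sum_{P\in\mathcal P}\partial_y(Bp)(P)\,s_P\in H^2(\Omega),$$

and the $H^2$ norm of this function is at most $c(\|f\|+\|p\|_Q)$, by the argument for (2.1).

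We have $|\nabla^2s_P|\le c/r$. Apply the local interpolation estimate [5]

$$\|\nabla(v-I_hv)\|_K\le ch^{2-2/t}\|\nabla^2v\|_{L^t(K)},\qquad1<t\le2,$$

with $t=2$ on the cells at distance at least $h$ from $P$, and with $t=3/2$ on the boundedly many others. This gives $\|\nabla(s_P-I_hs_P)\|\le ch\ell_h$. So (3.3) holds with the additional factor $\ell_h$; the function $v$ there is still continuous and zero on $\Gamma_D$, so that $I_hv\in V_h^0$.

The rest of Section 3 carries this factor along, since $h^2\ell_h\le c$ and the bound $\|S(p)\|\le c(\|f\|+\|p\|_Q)$ does not need (R). □

## 5. CONCLUSIONS

For $H^2$ states, second-order convergence of the controls follows from one duality estimate and one central difference. We record two consequences under the hypotheses of Theorem 3.1, and one limitation.

1. *Error in the state.* Write $u-u_h=(S(q)-S(q_h))+(S(q_h)-S_h(q_h))$. Then Theorem 3.1, Proposition 3.3, and (3.3) give
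$$\|u-u_h\|+h\|\nabla(u-u_h)\|\le c\,(1+\hat\gamma^{-1})\,h^2(\|f\|+\|\bar u\|+1).$$

2. *Other admissible sets.* If $B$ maps $Q$ into $H^{5/2}(\Omega)$, the proof applies to every nonempty closed convex set $Q_{ad}$, including $Q$ itself. One adds $\|q\|_Q$ to $M$ and to the last factor of (1.5), and $c$ is then independent of $Q_{ad}$.

3. *Nonlinear equations.* Proposition 3.2 uses that $j$ and $j_h$ are quadratic. It does not apply as it stands to nonlinear state equations.

## REFERENCES

1. T. Apel, M. Mateos, J. Pfefferer, and A. Rösch (2017). Error estimates for Dirichlet control problems in polygonal domains. arXiv:1704.08843.
2. S. Bartels, C. Carstensen, and G. Dolzmann (2004). Inhomogeneous Dirichlet conditions in a priori and a posteriori finite element error analysis. *Numer. Math.* 99:1–24.
3. S.C. Brenner and L.R. Scott (1994). *The Mathematical Theory of Finite Element Methods.* Springer, New York.
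4. E. Casas and J.-P. Raymond (2006). Error estimates for the numerical approximation of Dirichlet boundary control for semilinear elliptic equations. *SIAM J. Control Optim.* 45:1586–1611.
5. P.G. Ciarlet (1978). *The Finite Element Method for Elliptic Problems.* North-Holland, Amsterdam.
6. R.S. Falk (1973). Approximation of a class of optimal control problems with order of convergence estimates. *J. Math. Anal. Appl.* 44:28–47.
7. P. Grisvard (1985). *Elliptic Problems in Nonsmooth Domains.* Pitman, Boston.
8. M. Hinze (2005). A variational discretization concept in control constrained optimization: the linear-quadratic case. *Comput. Optim. Appl.* 30:45–61.
9. Q. Lin, H. Xie, and J. Xu (2014). Lower bounds of the discretization error for piecewise polynomials. *Math. Comp.* 83:1–13.
10. J. Pfefferer and B. Vexler (2024). Numerical analysis for Dirichlet optimal control problems on convex polyhedral domains. arXiv:2401.02399.
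11. L.R. Scott and S. Zhang (1990). Finite element interpolation of nonsmooth functions satisfying boundary conditions. *Math. Comp.* 54:483–493.
12. B. Vexler (2007). Finite element approximation of elliptic Dirichlet optimal control problems. *Numer. Funct. Anal. Optim.* 28:957–973.
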